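\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}

\begin{document}

\title{Radon Partitions of Random Points in a Convex Body}
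\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Radon partitions of $N\geq d+2$ independent points drawn from a log-concave density on $\R^d$, such as the uniform density on a convex body. We prove that as $d\to\infty$, the difference between the sizes of the two parts of a uniformly chosen Radon partition is asymptotically normal with variance $N\big(1-\frac2\pi(2-\frac Nd)_+\big)$, for every such density. The case $N=d+2$ is the central limit theorem for convex bodies asked for by Chan, Kalai, Narayanan, Ter-Saakov and White. The partitions that can be separated by a hyperplane obey a similar law. If $N-d\to\infty$, both laws hold for a single sample with probability tending to one. For $N/d\to\alpha<2$ we deduce that White's conjecture, that balanced partitions are more likely to be Radon partitions, holds in an averaged form for all log-concave densities.
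\end{abstract}

\section{Introduction}

Sylvester asked for the probability that four random points in a planar convex body are in convex position, and the answer famously depends on the body. In higher dimensions the question has a natural refinement. Any $d+2$ points in general position in $\R^d$ split in exactly one way into two sets $A,B$ with intersecting convex hulls. The sizes of the parts of this \emph{Radon partition} determine the combinatorial type of the polytope spanned by the points. How are these sizes distributed?

The known answers concern models with a special structure. White \cite{Wh} observed that the affine dependencies among $N$ Gaussian points form a uniformly random subspace, and used conic kinematic formulas to express the probability that a given partition is a Radon partition. For $N=d+2$, Frick, Newman and Pegden \cite{FNP} identified the Gaussian problem with Youden's demon problem. Kabluchko and Panzo \cite{KP} found exact formulas for Gaussian and beta-type points and for random walks; see also Barysheva \cite{Ba}. Chan, Kalai, Narayanan, Ter-Saakov and White \cite[Theorem 2.3]{CKNTW} showed that for $d+2$ Gaussian points, $|A|$ is asymptotically normal with variance $(\frac14-\frac1{2\pi})d$. Following their Problem 7.1, they ask for such a central limit theorem for points drawn uniformly from a convex body.

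We prove this theorem, and find that the body plays no role in the limit. Our result (Theorem \ref{main}) covers every log-concave density, with no assumption of symmetry or smoothness, and every $N\geq d+2$. As $d\to\infty$, the imbalance $|A|-|B|$ of a uniformly chosen Radon partition, and that of a uniformly chosen partition which is not Radon, are asymptotically normal with respective variances
$$N\Big(1-\frac2\pi\Big(2-\frac Nd\Big)_+\Big)\qquad\text{and}\qquad N\Big(1+\frac2\pi\Big(\frac Nd-2\Big)_+\Big).$$
When $N-d\to\infty$, there is no need to average over the points. For $N>d+2$ we know of no earlier statement of these laws even for Gaussian points, apart from the ranges where almost all partitions belong to the family in question.

In Section 2 we reduce the $m$-th moment of the imbalance to a problem about $m$ points, projected along the span of about $d$ others. The resulting expectation has order $d^{-m/2}$, which is far below the error in the central limit theorem for convex bodies \cite{Kl1}. However, the integrand is odd in each of the $m$ points, so it is enough to know the law of one projected point up to an error $o(d^{-1/2})$. Rates of this kind are known for marginals in uniformly random directions \cite{BCG}, but our directions are determined by the sample. In Section 3 we show that they behave like uniform directions for every nonnegative polynomial of bounded degree, with a small \emph{relative} error, and that this is sufficient. Section 4 computes the constants with the kinematic formula and completes the proof. Section 5 lists what remains open.

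\section{Random facets of Radon polytopes}

We identify an ordered partition $[N]=A\cup B$ with the vector $\sigma\in\{\pm1\}^N$ which equals $1$ on $A$ and $-1$ on $B$. Empty parts are allowed. The \emph{imbalance} of $\sigma$ is $\delta(\sigma)=\sum_i\sigma_i=|A|-|B|$.

\begin{df}
A sign vector $\sigma$ is \emph{separable} for vectors $z_1,\ldots,z_N$ if some $u$ satisfies $\sigma_i\ip u{z_i}>0$ for all $i$. Given points $X_1,\ldots,X_N\in\R^d$, put $D=d+1$ and $Z_i=(X_i,1)\in\R^D$. Let $\cS$ be the set of sign vectors that are separable for $Z_1,\ldots,Z_N$, and let $\cR$ be its complement.
\end{df}

Thus $\cR$ consists of the Radon partitions, those with $\conv\{X_i:i\in A\}\cap\conv\{X_j:j\in B\}\neq\emptyset$. For points in general position they correspond to the facets of the Radon polytope of \cite{Wh}, and Schl\"afli's formula (see \cite{Co}) gives
\begin{equation}\label{count}
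|\cS|=2\sum_{i\leq d}\binom{N-1}i,\qquad |\cR|=2\sum_{i>d}\binom{N-1}i .
\end{equation}
Let $\Phi$ be the standard normal distribution function, and let $x_+=\max(x,0)$.

\begin{thm}\label{main}
For every $d$, let $\mu=\mu_d$ be a log-concave probability density on $\R^d$, let $N=N(d)\geq d+2$, and let $X_1,\ldots,X_N$ be independent with density $\mu$. Put
$$w_\cR=N\Big(1-\frac2\pi\Big(2-\frac Nd\Big)_+\Big),\qquad w_\cS=N\Big(1+\frac2\pi\Big(\frac Nd-2\Big)_+\Big).$$
Let $\cF$ be either $\cR$ or $\cS$, and let $\Psi(x)$ be the proportion of $\sigma\in\cF$ with $\delta(\sigma)\leq x\sqrt{w_\cF}$. Then, as $d\to\infty$:
\begin{enumerate}[(1)]
\item $\sup_x|\E\Psi(x)-\Phi(x)|\to0$.
\item If $N-d\to\infty$, then $\sup_x|\Psi(x)-\Phi(x)|\to0$ in probability.
\end{enumerate}
\end{thm}

\subsection{Examples}
\begin{enumerate}
\item Let $N=d+2$. Then $\cR$ consists of the two orderings of one partition, so (2) cannot hold for $\cR$. Part (1) says that $(|A|-N/2)/\sqrt N$ tends to a normal law with variance $\frac14-\frac1{2\pi}$, which answers the question of \cite{CKNTW}. The convex hull of the points has $f=|A||B|$ facets (see \cite{KP}), so $(N^2-4f)/N$ converges in law to $(1-\frac2\pi)\chi^2_1$.
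\item The elements of $\cS$ with $|A|=j$ are the \emph{$j$-sets} of the configuration. For $N-d\to\infty$, the theorem describes how the $j$-sets of a typical sample are distributed among the values of $j$.
\item Some assumption on $\mu$ is needed. The Radon partition of $d+2$ points on the moment curve alternates along the curve, so $|\delta|\leq1$.
\end{enumerate}

\subsection{Reduction to a bounded number of points}

\begin{df}
For $m\geq1$ and $y_1,\ldots,y_m\in\R^r$, let
$$\Lambda_{m,r}(y_1,\ldots,y_m)=\sum_{\sigma\text{ separable for }y_1,\ldots,y_m}\sigma_1\cdots\sigma_m .$$
For disjoint $M,K\subseteq[N]$ with $|M|=m$ and $|K|=D-r<D$, let $\Lambda(M|K)$ be the value of $\Lambda_{m,r}$ at the orthogonal projections of $(Z_i)_{i\in M}$ onto $\{Z_j:j\in K\}^\perp$.
\end{df}

The function $\Lambda_{m,r}$ is invariant under orthogonal maps of $\R^r$, and it changes sign when any one $y_i$ is replaced by $-y_i$.

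\begin{lem}\label{reduction}
For points in general position and $M\subseteq[N]$ with $1\leq|M|=m\leq D$,
$$\sum_{\sigma\in\cS}\prod_{i\in M}\sigma_i=-\sum_{\sigma\in\cR}\prod_{i\in M}\sigma_i=\sum_{r=1}^{m-1}\ \sum_{K\subseteq[N]\setminus M,\ |K|=D-r}\Lambda(M|K).$$
\end{lem}
\begin{proof}
The first equality holds because the sum over all sign vectors is zero. Separable sign vectors correspond to the chambers of the arrangement $\{Z_i^\perp\}$. Take $j\notin M$. A chamber of the arrangement without $Z_j^\perp$ is split in two if it meets $Z_j^\perp$, and is unchanged otherwise. So our sum equals the sum for the configuration with $Z_j$ deleted, plus the sum for the projection of that configuration onto $Z_j^\perp$. Repeating this for all $j\notin M$ gives $\sum_K\Lambda(M|K)$, over all $K\subseteq[N]\setminus M$ with $|K|<D$. If $D-|K|\geq m$, the projected vectors are linearly independent, so every sign vector is separable and $\Lambda(M|K)=0$.
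\end{proof}

\section{Projecting along random points}

Invertible affine maps preserve Radon partitions, so we assume that $X\sim\mu$ is isotropic: $\E X=0$ and $\E XX^T=I$. Write
$$Z=(X,1),\qquad e=\E Z,\qquad W=Z-e,$$
so that $|e|=1$ and $\E ZZ^T=I$. For a subspace $E\subseteq\R^D$, let $\pi_E$ be the orthogonal projection, $\nu_E$ the law of $\pi_EZ$, and $b_E=\pi_Ee$ its mean. Let $\gamma_E$ be the standard Gaussian measure on $E$, and let $\av_E$ denote the average over the unit sphere of $E$; we omit the subscript when $E=\R^D$. The letter $G$ always denotes a standard Gaussian vector. For independent copies $Z_1,Z_2,\ldots$ of $Z$, put
$$E_n=\{Z_1,\ldots,Z_{D-n}\}^\perp ,$$
which almost surely has dimension $n$.

\begin{df}
Let $M\subseteq[n]$ have even size $m\geq0$. A function $\Lambda:(\R^r)^n\to\R$ is \emph{admissible of order $m$} (with respect to $M$) if it is bounded, measurable, invariant under orthogonal maps of $\R^r$, and odd in the $i$-th argument for each $i\in M$. With $G_0,\ldots,G_n$ independent in $\R^r$, we define
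$$c(\Lambda)=\E\Big[\Lambda(G_1,\ldots,G_n)\prod_{i\in M}\ip{G_0}{G_i}\Big].$$
\end{df}

By invariance, $\Lambda$ makes sense on any $r$-dimensional Euclidean space. The goal of this section is:

\begin{prop}\label{universal}
Fix an admissible $\Lambda:(\R^r)^n\to\R$ of order $m$. As $d\to\infty$, uniformly in $\mu$,
$$\E\int\Lambda\,d\nu_{E_r}^{\otimes n}=\big(c(\Lambda)+o(1)\big)\,d^{-m/2}.$$
\end{prop}

Projecting a few vectors along all the others is a device that Tao and Vu \cite{TV} and Nguyen and Vu \cite{NV} used for matrices with independent entries. Exposing the spaces $E_n$ one at a time goes back to Girko's method of perpendiculars.

\subsection{Tools for log-concave measures}

Throughout, $d$ is large, and constants may depend on fixed parameters but never on $d$ or $\mu$. We write $a\lesssim b$ for $a\leq C(\log d)^Cb$. A quantity is \emph{negligible} if it is $O(d^{-q})$ for every fixed $q$. For a tensor $T$ on an $n$-dimensional space, $\|T\|$ is the Hilbert--Schmidt norm and $T(x)=T(x,\ldots,x)$. If $T$ is symmetric, $\tr T$ is its contraction in two indices, and $\|\tr T\|\leq\sqrt n\|T\|$. For signed measures, $\|\cdot\|_1$ is the total variation norm.

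We use three facts about an isotropic log-concave vector $X$ in $\R^n$.
\begin{enumerate}[(F1)]
\item $\Var f(X)\leq C\log(n+1)\,\E|\nabla f(X)|^2$ for smooth $f$ \cite{Kl2}. (The logarithm has recently been removed, see \cite{BKL}, but we do not need this.)
\item For a polynomial $p$ and $q\geq1$, we have $\|p(X)\|_q\leq C\,\E|p(X)|$, where $C$ depends only on $q$ and $\deg p$ \cite{CW}.
\item The laws of $X$ and $X+tG$ differ by at most $Cnt$ in total variation (\cite{EK}, see \cite[Lemma 9]{MM}).
\end{enumerate}
Every projection $\pi_EZ$ inherits (F1), with constant $C\log d$, and (F2). The vector $\pi_EW$ is log-concave with covariance $\Sigma=I-b_Eb_E^T$, and $\|N(0,\Sigma)-\gamma_E\|_1\leq C|b_E|^2$ if $|b_E|\leq\frac12$. In that case (F3), applied to $\Sigma^{-1/2}\pi_EW$, gives
\begin{equation}\label{smooth}
\|\mathrm{law}(\pi_EW)-\mathrm{law}(\pi_EW+tG)\|_1\leq C\big(t\dim E+|b_E|^2\big).
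\end{equation}

We also need higher-order Stein kernels. The construction is that of \cite{CFP} and \cite{Fa}.

\begin{lem}\label{stein}
There are $j$-linear forms $\tau_j$ on $\R^D$, $1\leq j\leq5$, which are functions of $W$, such that $\tau_1=\ip W\cdot$, $\ \E\|\tau_j(a,\cdot,\ldots,\cdot)\|^2\lesssim|a|^2$, and for $j\leq 4$
\begin{equation}\label{ibp}
\Cov\big(\tau_j(a_1,\ldots,a_j),f(W)\big)=\E\,\tau_{j+1}\big(a_1,\ldots,a_j,\nabla f(W)\big)
\end{equation}
whenever $f$ is smooth and $\nabla f$ has polynomial growth. Put $\bar\tau_j=\E\tau_j$. The nonnegative form of degree $10$
$$p_*(x)=\ip ex^4|x|^6+\bar\tau_3(x)^2|x|^4+\bar\tau_4(x)^2|x|^2+\E\,\tau_5(x)^2$$
satisfies $\av(p_*)\lesssim d^{-2}$.
\end{lem}
\begin{proof}
Let $h$ be square integrable for the law of $W$. By (F1), $\nabla f\mapsto\Cov(h,f)$ is a well defined functional of norm $\lesssim\|h\|_2$ on the space of gradients. The Riesz theorem represents it by a vector field of $L^2$ norm $\lesssim\|h\|_2$, which depends linearly on $h$. Applying this to the entries of $\tau_j$ defines $\tau_{j+1}$.

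Taking $f$ linear shows that $\bar\tau_2=I-ee^T$. Iterating (\ref{ibp}) gives, for $h$ with derivatives of polynomial growth,
\begin{equation}\label{expansion}
\E\ip W{\nabla h(W)}=\sum_{j=2}^4\ip{\bar\tau_j}{\E\nabla^jh(W)}+\E\ip{\tau_5}{\nabla^5h(W)}.
\end{equation}
The choices $h=\ip x\cdot^3$ and $h=\ip x\cdot^4$ yield
$$2\bar\tau_3(x)=\E\ip xW^3,\qquad 6\bar\tau_4(x)=\E\ip xW^4-3\big(\E\ip xW^2\big)^2.$$
For a symmetric $j$-tensor $T$, the Hermite expansion of $T(G)$ gives
$$\av\big(T(x)^2\big)\leq CD^{-j}\sum_{0\leq i\leq j/2}\|\tr^iT\|^2.$$
We apply this to the symmetrizations of $\bar\tau_3,\bar\tau_4,\tau_5$, whose mean squared norms are $\lesssim d$. The resulting bound $\|\tr^iT\|^2\lesssim d^{i+1}$ suffices except in two cases, and there we use $\Var|W|^2\lesssim d$:
$$|2\tr\bar\tau_3|^2=\big|\E(|W|^2-d)W\big|^2\leq\Var|W|^2\lesssim d,\qquad |6\tr^2\bar\tau_4|=\big|\Var|W|^2-2d\big|\lesssim d.$$
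Finally $\av(\ip ex^4)\leq3D^{-2}$.
\end{proof}

\subsection{Polynomials on the spaces $E_n$}

Fix $0<\varepsilon\leq\frac1{400}$, to be chosen at the end of the section, and put $\ell=\lceil d^\varepsilon\rceil$.

\begin{lem}\label{direction}
Let $E$ be a subspace of dimension $n\geq\ell$. Let $Y=\pi_EZ$ and $y=Y/|Y|$, and let $\theta$ be uniform on the unit sphere of $E$. For every fixed $j\geq1$,
$$\|\E y^{\otimes2j}-\E\theta^{\otimes2j}\|\lesssim n^{-3/2}.$$
\end{lem}
\begin{proof}
By (F1) and (F2), $\big\||Y|^2/n-1\big\|_q\lesssim n^{-1/2}$ for every fixed $q$. In particular $\bbP(|Y|^2<n/2)$ is negligible. Let primes denote independent copies. Since $\E\ip Y{Y'}^2=n$, (F2) gives $\|\ip y{y'}\|_q\lesssim n^{-1/2}$. The same bounds hold for $G$ and $\theta=G/|G|$.

For $j\geq3$ we have $\|\E y^{\otimes2j}\|^2=\E\ip y{y'}^{2j}\lesssim n^{-3}$, and likewise for $\theta$.

For $j=1$ the difference is symmetric and traceless. Let $T$ be a symmetric traceless matrix with $\|T\|=1$. Then $\E T(Y)=0$, and (F1) gives $\|T(Y)\|_2\lesssim1$, so $\|T(y)\|_2\lesssim1/n$. Therefore
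$$|\E T(y)|=\big|\E\,T(y)(1-|Y|^2/n)\big|\lesssim n^{-3/2}.$$

For $j=2$, put $\zeta=1-|Y|^4/n^2$. Then
$$\|\E y^{\otimes4}-n^{-2}\E Y^{\otimes4}\|^2=\E\,\zeta\zeta'\ip y{y'}^4\lesssim n^{-3},$$
and likewise for $G$. It remains to show that $|\E T(Y)-\E T(G)|\lesssim\sqrt n$ for every symmetric $4$-tensor $T$ on $E$ with $\|T\|=1$. Here $\E T(G)=3\tr^2T$. The matrix $Q=T(\cdot,\cdot,Y,Y)$ has mean $\tr T$, and $\E\|Q-\tr T\|^2\lesssim1$ by (F1). Applying (\ref{ibp}) with $j=1$ to the first argument of $T(Y,Y,Y,Y)$ gives
$$\E T(Y)=\E\big\langle b_E\otimes Y+3\tau_2|_E,\ Q\big\rangle .$$
The left factor has mean $3I-2b_Eb_E^T$ and mean squared norm $\lesssim n$. Replacing $Q$ by its mean thus costs $\lesssim\sqrt n$, and leaves $3\tr^2T-2(\tr T)(b_E)$. The last term is at most $2\sqrt n$ in absolute value.
\end{proof}

The errors $n^{-3/2}$ are summable, and this gives the main step of the proof.

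\begin{lem}\label{design}
For nonnegative homogeneous polynomials $p$ on $\R^D$ of a fixed degree,
$$\E\av_{E_\ell}(p)=(1+o(1))\av(p),$$
uniformly in $p$ and $\mu$.
\end{lem}
\begin{proof}
Condition on $E=E_n$, where $\ell<n\leq D$. Then $E_{n-1}=E\cap y^\perp$, with $y$ as in Lemma \ref{direction}. Let $G\sim\gamma_E$. Expanding in Hermite polynomials of $\ip Gy$ and evaluating at $0$, we get
\begin{equation}\label{restrict}
\E_G\,p\big(G-\ip Gyy\big)=\sum_{j\geq0}\frac{(-1)^j}{2^jj!}\big\langle\E\nabla^{2j}p(G),\,y^{\otimes2j}\big\rangle ,
\end{equation}
with derivatives taken in $E$. By Parseval's identity, (F2) and $p\geq0$,
$$\|\E\nabla^{2j}p(G)\|\leq\sqrt{(2j)!}\,\|p(G)\|_2\leq C\,\E p(G).$$
Write $a_n=\E|G|^{\deg p}$. Then $\E p(G)=a_n\av_E(p)$, the left side of (\ref{restrict}) is $a_{n-1}\av_{E\cap y^\perp}(p)$, and $a_n\leq Ca_{n-1}$. For a uniform direction $\theta$ we have $\E\av_{E\cap\theta^\perp}(p)=\av_E(p)$. Comparing $y$ with $\theta$ in (\ref{restrict}) by Lemma \ref{direction} gives
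$$\big|\E[\av_{E_{n-1}}(p)\mid E_n]-\av_{E_n}(p)\big|\lesssim n^{-3/2}\av_{E_n}(p).$$
The sum of these relative errors over $n>\ell$ is $\lesssim\ell^{-1/2}$, which tends to $0$.
\end{proof}

\subsection{The marginal in dimension $\ell$}

\begin{lem}\label{good}
Outside an event of negligible probability, $E=E_\ell$ is \emph{good}, meaning that:
\begin{enumerate}[(a)]
\item $|b_E|^2\leq\ell^3/d$.
\item If $h:E\to\R$ and all its derivatives are bounded, then in any orthonormal coordinates
$$\Big|\E_Wh(\pi_EW)-\int h\,d\gamma_E\Big|\leq\frac{C\ell^8}d\max_{2\leq|\alpha|\leq5}\|\partial^\alpha h\|_\infty .$$
\item $\|\nu_E-\gamma_E\|_1\leq d^{-1/7}$.
\end{enumerate}
\end{lem}
\begin{proof}
For a fixed integer $q\geq1$, (F2) for the Gaussian measure gives $\av(p_*^q)\leq C\av(p_*)^q\lesssim d^{-2q}$. By Jensen's inequality and Lemma \ref{design}, $\E\big[\av_E(p_*)^q\big]\lesssim d^{-2q}$. Hence $\av_E(p_*)\leq\ell d^{-2}$ outside an event of negligible probability. We show that such an $E$ is good.

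The forms of degree $5$ on $E$ make up a rotation invariant space of dimension at most $\ell^5$, so each of them satisfies $f^2\leq\ell^5\av_E(f^2)$ on the sphere. As $p_*$ is a positive mixture of squares of such forms, $p_*\leq\ell^6d^{-2}$ on the sphere of $E$. This gives (a).

By polarization, the entries of the symmetrized restrictions to $E$ of $ee^T,\bar\tau_3,\bar\tau_4,\tau_5$ have $L^2$ norm at most $C\ell^3/d$. So (\ref{expansion}) yields
$$\big|\E_W(\Delta h-\ip x{\nabla h})(\pi_EW)\big|\leq\frac{C\ell^8}d\max_{2\leq|\alpha|\leq5}\|\partial^\alpha h\|_\infty .$$
Apply this to $h_s(x)=\E h(e^{-s}x+\sqrt{1-e^{-2s}}\,G)$. We have $\partial_sh_s=\Delta h_s-\ip x{\nabla h_s}$, and $\|\partial^\alpha h_s\|_\infty\leq e^{-2s}\|\partial^\alpha h\|_\infty$ for $|\alpha|\geq2$. Integrating over $s\geq0$ gives (b).

For measurable $f$ with $|f|\leq1$ and $t\leq 1$, apply (b) to $h=\E f(\cdot+tG)$, whose derivatives of order at most $5$ are $O(t^{-5})$. Together with (\ref{smooth}), its analogue for $\gamma_E$, and a translation by $b_E$, this gives
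$$\|\nu_E-\gamma_E\|_1\leq C\big(\ell^8d^{-1}t^{-5}+\ell t+|b_E|\big).$$
Take $t=d^{-1/6}$. Since $8\varepsilon<\frac16-\frac17$, we obtain (c).
\end{proof}

\subsection{The marginal in bounded dimension}

The rate in (c) is too weak for our purpose, while (b) only applies to smooth functions. We use (c) to show that the remaining $\ell-r$ projections are nearly uniform, and these supply the missing smoothness.

\begin{lem}\label{last}
Fix $r\geq1$ and let $F=E_r$. Outside an event of negligible probability,
$$\big\|\nu_F-(1+\ip{b_F}\cdot)\gamma_F\big\|_1\leq C\ell^{r+13}/d .$$
\end{lem}
\begin{proof}
Condition on a good $E=E_\ell$. Then $F$ is the orthogonal complement in $E$ of $\ell-r$ independent vectors with law $\nu_E$. Let $\psi(\xi)=\E e^{i\ip\xi W}$, and put
$$\Theta(F)=\int_{\xi\in F,\ \ell\leq|\xi|\leq d^2}|\psi(\xi)|^2\,d\xi .$$
We claim that $\bbP(\Theta(F)>d^{-2})$ is negligible.

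Suppose first that $F$ is uniformly distributed in a fixed space $H$ of dimension $n\geq\ell/2$. Let $G\sim\gamma_H$. Since $|G|/\sqrt n\in[\frac12,2]$ with probability at least $\frac12$, polar coordinates give
$$\E\Theta(F)\leq Cd^{2r}\int_{\ell/2}^{2d^2}\E\big|\psi(tG/\sqrt n)\big|^2dt=Cd^{2r}\int_{\ell/2}^{2d^2}\E\exp\Big(-\frac{t^2|\pi_H(W-W')|^2}{2n}\Big)dt .$$
The variable $|\pi_H(W-W')|^2$ has mean at least $2n-2$. By (F1) and (F2) for $(X-X')/\sqrt2$, it is below $n$ with negligible probability. So $\E\Theta(F)$ is negligible, uniformly in $H$.

For the actual $F$, use (c) to write $\nu_E=(1-\eta)\nu'+\eta\nu''$, where $\nu',\nu''$ are probability measures, $\eta\leq d^{-1/7}$ and $(1-\eta)\nu'\leq\gamma_E$. Call a vector exceptional if it is drawn from $\nu''$. For fixed $q$, there are $q$ or more exceptional vectors with probability at most $(\ell\eta)^q\leq d^{-q/8}$. Otherwise, condition on their indices and values, and let $H$ be their orthogonal complement in $E$. The joint law of the other vectors is at most $(1-\eta)^{-\ell}\leq2$ times the Gaussian one. So the law of $F$ is at most twice the uniform law in $H$. Since $q$ is arbitrary, the claim follows.

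Now assume that $\Theta(F)\leq d^{-2}$. Take $t=1/d$, and let $f$ be the difference between the densities of $\pi_FW+tG$ and $\sqrt{1+t^2}\,G$ on $F$. Its Fourier transform is $\big(\psi(\xi)-e^{-|\xi|^2/2}\big)e^{-t^2|\xi|^2/2}$. For $|\xi|\leq\ell$ this is $O(\ell^{13}/d)$ by (b). The range $\ell\leq|\xi|\leq d^2$ is controlled by $\Theta(F)$, and the rest is negligible. By Plancherel's theorem, $\|f\|_2\leq C\ell^{13+r/2}/d$. By (F2), both densities have negligible mass outside the ball of radius $\ell$, so $\|f\|_1\leq C\ell^{13+r}/d$.

By (\ref{smooth}) and (a), the same bound holds for $\|\nu_F-N(b_F,I)\|_1$. Finally, $N(b_F,I)$ differs from $(1+\ip{b_F}\cdot)\gamma_F$ by $O(|b_F|^2)=O(\ell^3/d)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{universal}]
Put $E=E_\ell$ and $F=E_r$. Assume that the conclusions of Lemmas \ref{good} and \ref{last} hold; the complementary event makes a negligible contribution. In each of the $m$ odd arguments we may replace $\nu_F$ by $\nu_F-\gamma_F$ without changing the integral. This signed measure equals $\ip{b_F}\cdot\gamma_F$ up to an error $O(\ell^{r+13}/d)$, and its norm is $O(\ell^{r+13}d^{-1/2})$. Replacing $\nu_F$ by $\gamma_F$ in the other arguments and using invariance, we get
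$$\int\Lambda\,d\nu_F^{\otimes n}=\E_G\Big[\Lambda(G_1,\ldots,G_n)\prod_{i\in M}\ip{b_F}{G_i}\Big]+O\big(\ell^{a}d^{-\frac{m+1}2}\big)=c(\Lambda)\frac{|b_F|^m}{\E|G_0|^m}+O\big(\ell^{a}d^{-\frac{m+1}2}\big),$$
where $a=(r+13)(m+1)$. Choose $\varepsilon$ so small that $\ell^a\leq d^{1/8}$.

Let $p(x)=\ip ex^m$. Then $\av_F(p)=(m-1)!!\,|b_F|^m/\E|G_0|^m$. Given a good $E$, the law of $F$ is within $\ell d^{-1/7}$ of the uniform law in $E$ by (c), and $\av_F(p)\leq(\ell^3/d)^{m/2}$ by (a). Therefore, by Lemma \ref{design},
$$\E\av_F(p)=\E\av_E(p)+o(d^{-m/2})=\big((m-1)!!+o(1)\big)d^{-m/2},$$
and the proposition follows.
\end{proof}

\section{The distribution of the imbalance}

\subsection{Computing the constants}

Let $\Lambda$ be admissible of order $m$, and let $J$ be the all-ones matrix. Let $f_\Lambda(s)$ be the expectation of $\Lambda$ at the columns of an $r\times n$ matrix whose rows are independent with law $N(0,I+sJ)$. This function is smooth near $s=0$. For $s>0$ the columns are distributed as $G_i+\sqrt s\,G_0$, so
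$$f_\Lambda(s)=\E\Big[\Lambda(G_1,\ldots,G_n)\prod_{i=1}^ne^{\sqrt s\ip{G_0}{G_i}}e^{-s|G_0|^2/2}\Big].$$
For $i\in M$, oddness lets us replace $e^{\sqrt s\ip{G_0}{G_i}}$ by $\sinh(\sqrt s\ip{G_0}{G_i})$. Hence
\begin{equation}\label{taylor}
f_\Lambda(s)=c(\Lambda)s^{m/2}+o(|s|^{m/2})\qquad(s\to0),
\end{equation}
and by smoothness this also holds for negative $s$.

\begin{lem}\label{constants}
For $m=2k$ and $1\leq r<m$,
$$c(\Lambda_{m,r})=2(m-1)!!\,(2/\pi)^k\cdot[x^{r-1}](1-x^2)^{k-1},$$
where $[x^j]$ denotes the coefficient of $x^j$.
\end{lem}
\begin{proof}
Let $g_j(s)$ be the expected product of the signs of the coordinates of an $N(0,I+sJ)$ vector in $\R^j$. It vanishes for odd $j$. For even $j$, (\ref{taylor}) gives $g_j(s)\sim(j-1)!!\,(2s/\pi)^{j/2}$.

Let $\Sigma=I+sJ$ be of size $m$, and let $C_\sigma$ be the cone generated by the vectors $\sigma_i\Sigma^{-1/2}e_i$, where $e_i$ is the standard basis. A sign vector is separable for the columns of our matrix exactly when the row space meets the corresponding open orthant. The image of the row space under $\Sigma^{-1/2}$ is a uniform subspace of codimension $m-r$. As in \cite{Wh}, the kinematic formula \cite{AL} shows that $\sigma$ is separable with probability
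$$2\sum_{i\geq1\text{ odd}}v_{m-r+i}(C_\sigma).$$
Here the intrinsic volume $v_j$ is the sum, over $j$-dimensional faces, of the angle of the face times the angle of its normal cone.

Consider the face with index set $L$, where $|L|=j$. Its normal cone is generated by $-\sigma_i\Sigma^{1/2}e_i$, $i\notin L$. So the two angles are the probabilities of the sign patterns $\sigma|_L$ and $\sigma|_{L^c}$ for centered Gaussian vectors with covariances
$$\big((\Sigma^{-1})_{LL}\big)^{-1}=I+s'J,\qquad(\Sigma_{L^cL^c})^{-1}=I-s'J,\qquad\text{where } s'=\frac s{1+(m-j)s}.$$
Consequently $\sum_\sigma\sigma_1\cdots\sigma_m\,v_j(C_\sigma)=\binom mjg_j(s')g_{m-j}(-s')$. If $r$ is even, all relevant $j$ are odd, and $c(\Lambda_{m,r})=0$. If $r=2h+1$, we write $m-j=2i$ and obtain from (\ref{taylor})
$$c(\Lambda_{m,r})=2\Big(\frac2\pi\Big)^k\sum_{i=0}^h(-1)^i\binom m{2i}(2i-1)!!\,(m-2i-1)!!=2(m-1)!!\Big(\frac2\pi\Big)^k\sum_{i=0}^h(-1)^i\binom ki .$$
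The last sum equals $(-1)^h\binom{k-1}h$.
\end{proof}

\subsection{A single configuration}

Let $U_{m,r}$ be the average of $\Lambda(M|K)$ over all disjoint $M,K\subseteq[N]$ with $|M|=m$ and $|K|=D-r$. It is defined when $N\geq D-r+m$.

\begin{prop}\label{ustat}
Fix $m=2k$ and $1\leq r<m$. Then $d^k\,\E U_{m,r}\to c(\Lambda_{m,r})$. If $N-d\to\infty$, then $d^kU_{m,r}\to c(\Lambda_{m,r})$ in probability.
\end{prop}
\begin{proof}
The first claim is Proposition \ref{universal}. For the second, note that $U=U_{m,r}$ is the average of the same statistic over all subsamples of any given size, so its variance does not increase with $N$. It is therefore enough to take $N=D-r+m+L$ with $L$ fixed, and to prove that
\begin{equation}\label{second}
\lim_{L\to\infty}\lim_{d\to\infty}d^m\,\E U^2=c(\Lambda_{m,r})^2.
\end{equation}

Choose $(M,K)$ and $(M',K')$ independently and uniformly. Let $R=[N]\setminus(M\cup K)$ and $R'=[N]\setminus(M'\cup K')$, so $|R|=|R'|=L$. The product $\Lambda(M|K)\Lambda(M'|K')$ is a function $\Gamma$ of the boundedly many vectors indexed by $M\cup R\cup M'\cup R'$, projected along those indexed by $K\cap K'$. Up to relabeling, $\Gamma$ depends only on the intersection pattern of $M,R,M',R'$. It is odd in each argument in $M\triangle M'$. So it is admissible of order $2(m-i)$, where $i=|M\cap M'|$, and its expectation is $(c(\Gamma)+o(1))d^{i-m}$ by Proposition \ref{universal}.

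A pattern with $|(M\cup R)\cap(M'\cup R')|=j$ has probability $O(d^{-j})$. Only patterns with $j=i$ contribute to the limit, and in these the sets $R$, $R'$ and $M\cup M'$ are disjoint. Writing $\Gamma_{i,L}$ for the corresponding function, we get
\begin{equation}\label{patterns}
\lim_{d\to\infty}d^m\,\E U^2=\sum_{i=0}^m\binom mi^2i!\ c(\Gamma_{i,L}).
\end{equation}

We evaluate these constants by Gale duality. The linear dependencies among the arguments of $\Gamma_{i,L}$ form a space of dimension $m-r+L$. Write them as $(\ip x{u_a})_a$ with $x\in\R^{m-r+L}$, for suitable vectors $u_a$. Put $H=\{u_a:a\in R\}^\perp$ and $H'=\{u_a:a\in R'\}^\perp$, both of dimension $m-r$. The dependencies among the projected vectors that define $\Lambda(M|K)$ are $(\ip x{u_a})_{a\in M}$ with $x\in H$. In general position, a sign vector fails to be separable exactly when it is the sign vector of a dependency. So $\Lambda(M|K)=-\Lambda_{m,m-r}\big((\pi_Hu_a)_{a\in M}\big)$, and $\Gamma_{i,L}$ equals
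$$\Gamma^*(u)=\Lambda_{m,m-r}\big((\pi_Hu_a)_{a\in M}\big)\,\Lambda_{m,m-r}\big((\pi_{H'}u_a)_{a\in M'}\big).$$
The kernel of a matrix with independent $N(0,\Sigma)$ rows is distributed as the span of independent $N(0,\Sigma^{-1})$ vectors. Since $(I+sJ)^{-1}=I-(s+O(s^2))J$, equation (\ref{taylor}) gives $c(\Gamma_{i,L})=(-1)^{m-i}c(\Gamma^*)$.

In the expectation defining $c(\Gamma^*)$, the $u_a$ are independent standard Gaussians. Thus $H$ and $H'$ are independent uniform subspaces, and we condition on them. For $a\in M\setminus M'$, integrating out the component of $u_a$ orthogonal to $H$ replaces $\ip{G_0}{u_a}$ by $\ip{\pi_HG_0}{\pi_Hu_a}$. The same applies to $M'\setminus M$ and $H'$. Hence $c(\Gamma^*)=\E[\Xi\,\Xi']$, where
$$\Xi=\Lambda_{m,m-r}\big((\pi_Hu_a)_{a\in M}\big)\prod_{a\in M\setminus M'}\ip{\pi_HG_0}{\pi_Hu_a}$$
and $\Xi'$ is defined symmetrically.

In orthonormal coordinates on $H$ and $H'$, the variables $\Xi,\Xi'$ are fixed functions, of polynomial growth, of two standard Gaussian vectors of fixed dimension. These vectors are jointly Gaussian, and their cross-covariance has operator norm at most $\|\pi_H\pi_{H'}\|$, which tends to $0$ in probability as $L\to\infty$. So their joint law tends to the product law in total variation. As $\Xi\,\Xi'$ is bounded in $L^2$, we get $c(\Gamma^*)\to\E\Xi\cdot\E\Xi'$. For $i\geq1$ this is zero, because $\Xi$ is odd in $u_a$ for $a\in M\cap M'$. For $i=0$ it is $c(\Lambda_{m,m-r})^2$, which equals $c(\Lambda_{m,r})^2$ by Lemma \ref{constants}. Now (\ref{patterns}) implies (\ref{second}).
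\end{proof}

\subsection{Proof of Theorem \ref{main}}

Passing to a subsequence, we may assume that $N/d\to\alpha\in[1,\infty]$. If $\cF=\cR$ and $\alpha=\infty$, then $|\cR|\sim2^N$ by (\ref{count}), and both claims follow from the de Moivre--Laplace theorem. In all other cases, with $w=w_\cF$, the ratio $N^2/(dw)$ is bounded and $N/w$ has a finite limit $\kappa$. Let
$$\rho=\min(0,1-2/\alpha)\ \text{ if }\cF=\cR,\qquad\rho=\max(0,1-2/\alpha)\ \text{ if }\cF=\cS.$$
The definition of $w$ shows that
\begin{equation}\label{variance}
\frac{2N^2}{\pi dw}\,\rho\to1-\kappa .
\end{equation}

Let $P_m(\sigma)$ be the sum of $\sigma_{i_1}\cdots\sigma_{i_m}$ over ordered $m$-tuples of distinct indices, and let $\bar P_m$ be its average over $\cF$. For odd $m$ we have $\bar P_m=0$, since $\cF=-\cF$. For $m=2k\geq 2$, Lemma \ref{reduction} gives
\begin{equation}\label{moment}
\frac{\bar P_m}{w^k}=\pm\frac{N(N-1)\cdots(N-m+1)}{(dw)^k}\sum_{r=1}^{m-1}\frac1{|\cF|}\binom{N-m}{D-r}\,d^kU_{m,r},
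\end{equation}
with the sign $+$ for $\cS$ and $-$ for $\cR$. Terms whose binomial coefficient vanishes are omitted. By Vandermonde's identity, $\binom{N-m}{D-r}$ is at most both $\binom{N-1}d$ and $\binom{N-1}{d+1}$, so it is at most $|\cF|$. Thus the coefficients of the $d^kU_{m,r}$ in (\ref{moment}) are bounded and nonrandom. By Proposition \ref{ustat} we may replace $d^kU_{m,r}$ by $c(\Lambda_{m,r})$. The error has expectation $o(1)$, and it tends to $0$ in probability if $N-d\to\infty$.

By Lemma \ref{constants},
\begin{align*}
\sum_r\binom{N-m}{D-r}c(\Lambda_{m,r})&=2(m-1)!!\Big(\frac2\pi\Big)^k[x^d]\,\frac{(1+x)^{N-1-k}(1-x)^k}{1-x}\\
&=2(m-1)!!\Big(\frac2\pi\Big)^k\sum_{\omega\subseteq[N-1],\ |\omega|\leq d}(-1)^{|\omega\cap[k]|}.
\end{align*}
The last sum is the negative of the same sum over $|\omega|>d$. Let $\omega$ be a uniform subset of $[N-1]$, conditioned on $|\omega|\leq d$ if $\cF=\cS$ and on $|\omega|>d$ if $\cF=\cR$. By (\ref{count}), the main term of (\ref{moment}) is
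$$(1+o(1))\,(m-1)!!\Big(\frac{2N^2}{\pi dw}\Big)^k\,\E(-1)^{|\omega\cap[k]|}.$$
Binomial coefficients decay geometrically away from the middle. So $|\omega|/N$ tends in probability to $\min(\frac12,\frac1\alpha)$ in the first case, and to $\max(\frac12,\frac1\alpha)$ in the second. In both cases $\E(-1)^{|\omega\cap[k]|}\to\rho^k$. By (\ref{variance}),
\begin{equation}\label{limit}
\E\bar P_m/w^k\to(m-1)!!\,(1-\kappa)^k,
\end{equation}
and $\bar P_m/w^k$ has the same limit in probability if $N-d\to\infty$.

Finally, $\delta P_m=P_{m+1}+m(N-m+1)P_{m-1}$. Hence $P_m/w^{m/2}$ is a monic polynomial of degree $m$ in $\delta/\sqrt w$. Its coefficients converge to those of the Hermite polynomial $H_m$ defined by $\sum_mH_m(x)z^m/m!=e^{xz-\kappa z^2/2}$. For a standard normal $G$, the expectation $\E H_m(G)$ is $0$ for odd $m$, and equals the right side of (\ref{limit}) for $m=2k$. By induction on $m$, all moments of the distribution $\E\Psi$ converge to those of $\Phi$, which proves (1). If $N-d\to\infty$, the moments of $\Psi$ converge in probability. Every subsequence then has a further subsequence along which they all converge almost surely, and this proves (2). \qed

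\subsection{Does balance help in every convex body?}

Let $\bbP_\mu(A,B)$ be the probability that $(A,B)$ is a Radon partition. White \cite{Wh} conjectured that for Gaussian points it increases as the partition becomes more balanced, and the case $N=d+2$ is the subject of \cite{CKNTW}. On the scale of typical imbalances, we obtain an averaged version for all log-concave densities.

\begin{cor}\label{balanced}
In the setting of Theorem \ref{main}, suppose that $N/d\to\alpha\in[1,2)$, and put $u=1-\frac2\pi(2-\alpha)$. For a fixed interval $I$ of positive length, let $\bar\bbP(I)$ be the average of $\bbP_\mu(A,B)$ over the partitions with $(|A|-|B|)/\sqrt N\in I$. Then
$$\bar\bbP(I)\sim\frac{\bbP(\sqrt u\,G\in I)}{\bbP(G\in I)}\cdot2^{1-N}\sum_{i>d}\binom{N-1}i .$$
In particular, if $I,I'\subset[0,\infty)$ and $I$ lies to the left of $I'$, then $\bar\bbP(I)>\bar\bbP(I')$ for all large $d$.
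\end{cor}
\begin{proof}
By Theorem \ref{main}, the sum of the probabilities is asymptotic to $|\cR|\,\bbP(\sqrt u\,G\in I)$. The number of terms is asymptotic to $2^N\bbP(G\in I)$. As $u<1$, the ratio of the densities of $\sqrt u\,G$ and $G$ is strictly decreasing on $[0,\infty)$.
\end{proof}

\section{Open problems}

Our proof treats each moment separately. It does not give a local limit theorem, and it leaves open whether the unimodality results of \cite{CKNTW} extend to convex bodies, which is the other part of their question.

\begin{ques}
Does Corollary \ref{balanced} hold without averaging? That is, if $|A|-|B|=O(\sqrt N)$, is $\bbP_\mu(A,B)$ asymptotic to the Gaussian probability computed in \cite{Wh}?
\end{ques}

One may also ask whether the entire Radon polytope forgets the body.

\begin{ques}
Let $N-d\geq2$ be fixed and let $\mu$ be log-concave. As $d\to\infty$, does the space of affine dependencies among $X_1,\ldots,X_N$ approach, in total variation, a uniformly random subspace of $\{x\in\R^N:\sum_ix_i=0\}$ of the same dimension?
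\end{ques}

\end{document}
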